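# The Total Number of Dual Oracle Calls in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many local subproblems $m$ agents must solve, in total, to minimize the average of their convex functions by a dual method. An agent can only minimize its own function plus a linear term and a quadratic regularizer of weight at most $\lambda$. Communication is free, the algorithm may be randomized and adaptive, and the dimension is large. For $L$-smooth, $\mu$-strongly convex functions ($\mu\ge0$, $\mu+\lambda>0$) and a solution of norm $R$, accuracy $\varepsilon\le LR^2/5$ requires at least
$$\tfrac m2\Big(\sqrt{(1-\tfrac1m)\tfrac{L+\lambda}{\mu+\lambda}}-1\Big)\ln\tfrac{LR^2}{5\varepsilon}$$
calls in the worst case. For $M$-Lipschitz functions and sufficiently small $\varepsilon$, it requires $\Omega(mM/\sqrt{(\mu+\lambda)\varepsilon})$ calls. Hence the factor $\sqrt m$ that randomization saves with unrestricted proximal oracles cannot be saved with the oracles of Uribe, Lee, Gasnikov and Nedić, in any of their four cases. A randomized method matches our bounds up to logarithms as long as $\mu+\lambda$ is at most $m$ times their value of it and at most a small multiple of $L$ (respectively $M^2/\varepsilon$). In the smooth strongly convex case it also matches the leading constant as $\varepsilon\to0$, when $L/(\mu+\lambda)$ and $m\mu/(\mu+\lambda)$ are large.

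## 1. Introduction

Dual decomposition is one of the oldest ways to split an optimization problem among agents. Each agent receives a price vector and reports its best response, and the prices are adjusted until the responses agree. Scaman et al. [3] accelerated this scheme for smooth strongly convex functions. Uribe, Lee, Gasnikov and Nedić [1, 2] extended it to functions that lack smoothness, strong convexity, or both. In these methods every agent solves a local optimization problem in every iteration. We ask whether a better schedule could avoid most of this work.

Three lines of research bear on the question. The first gives lower bounds on communication rounds and parallel time for algorithms that obey a span condition [3, 4, 5]. These bounds support the round counts of [1], but they do not say how many agents must be active in a round.

The second concerns finite sums, where random activation is very effective. With condition number $\kappa=L/\mu$, accelerated dual coordinate ascent [6] and Point-SAGA [7] need only $\tilde O(m+\sqrt{m\kappa})$ proximal steps. Woodworth and Srebro [8] proved that this is optimal, and that deterministic algorithms need order $m\sqrt\kappa$ steps. They treat all four function classes; see also [9, 10]. The randomized methods use a strong quadratic regularizer, which the dual oracle does not supply. To our knowledge, the resulting gap of $\sqrt m$ for randomized algorithms with dual oracles has remained open.

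The third concerns block coordinate descent. A lower bound of order $m\sqrt\kappa$ is known there for span methods with a fixed sampling distribution [11]. It does not settle our question, because the dual blocks are coupled and only the common primal solution has to be found.

We consider the problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1.1}$$
where agent $i$ can only compute
$$x_i(z,\rho)=\arg\max_x\Big\{\langle z,x\rangle-f_i(x)-\frac\rho2\|x\|^2\Big\},\qquad 0\le\rho\le\lambda,\tag{1.2}$$
and the value of $f_i$ at that point. The methods of [1] use $\lambda=0$ for strongly convex functions and $\lambda=\varepsilon/R^2$ otherwise, where $R$ bounds the norm of a solution.

Table 1 shows our results. At these values of $\lambda$, no schedule improves on calling every agent in every iteration by more than logarithmic factors. For larger $\lambda$, the cost falls like $(\mu+\lambda)^{-1/2}$ until it reaches the rate of [8].

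| Oracle and reference | Bound | Strongly convex, smooth | Strongly convex, Lipschitz | Smooth | Lipschitz |
|---|---|---|---|---|---|
| Dual, complete graph [1] | upper | $m\sqrt{L/\mu}$ | $mM/\sqrt{\mu\varepsilon}$ | $mR\sqrt{L/\varepsilon}$ | $mMR/\varepsilon$ |
| Proximal, any weight, randomized [8] | both | $m+\sqrt{mL/\mu}$ | $\sqrt m\,M/\sqrt{\mu\varepsilon}$ | $m+R\sqrt{mL/\varepsilon}$ | $\sqrt m\,MR/\varepsilon$ |
| (1.2), randomized, this paper | both | $m\sqrt{L/(\mu+\lambda)}$ | $mM/\sqrt{(\mu+\lambda)\varepsilon}$ | $m\sqrt{L/\lambda}$ | $mM/\sqrt{\lambda\varepsilon}$ |

**Table 1. Total number of oracle calls** in high dimension, up to logarithms, for small $\varepsilon$. In the notation of Section 2, the last row assumes $\mu+\lambda\le\min\{m\mu_\varepsilon,L_\varepsilon/2304\}$. Its Lipschitz entries also assume $m\le L_\varepsilon/(256\mu_\varepsilon)$.

Several ingredients come from earlier work. Random orthonormal systems in orthogonal subspaces are used as in [8]. Our smooth instance is a proximal counterpart of the single-function lower bound of Drori and Taylor [12], and our Lipschitz instance contains Nemirovski's maximum of shifted linear functions [13]. What we add is to place these objects in the conjugates of the $f_i$, in such a way that the common primal solution depends on the hidden part of every one of them. Our algorithm adapts the triple momentum method [14], and a potential function of the kind used in [15], to one agent at a time.

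Section 2 defines the model, and Section 3 gives two auxiliary lemmas. Section 4 proves the lower bounds. Section 5 gives the matching algorithm, and Section 6 discusses limitations and open questions.

**Notation:** The norm is Euclidean, $\phi^*$ is the Fenchel conjugate of $\phi$, and $F^*=F(x^*)$ is the optimal value of (1.1). The symbols $O$ and $\Omega$ hide universal constants, and $\tilde O$ also hides logarithms.

## 2. Problem Statement

Let $m\ge2$ and write $f_i=\phi_i+\frac\mu2\|\cdot\|^2$, where $\phi_i:\mathbb R^n\to\mathbb R$ is convex. We number the cases as in [1]:

1. $0<\mu<L$ and each $f_i$ is $L$-smooth.
2. $\mu>0$ and each $\phi_i$ is $M$-Lipschitz.
3. $\mu=0$ and each $f_i$ is $L$-smooth.
4. $\mu=0$ and each $f_i$ is $M$-Lipschitz.

In Cases 1, 3 and 4, some minimizer satisfies $\|x^*\|\le R$. In Case 2 the minimizer lies in the ball of radius $M/\mu$, on which each $f_i$ is $2M$-Lipschitz.

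In the smooth cases we also assume
$$\frac1m\sum_i\|\nabla f_i(x^*)\|^2\le G^2,\qquad\text{where } G\ge\sqrt m\,LR.$$
The constant $G$ bounds the dual solution and, as in [1], it enters the upper bounds only through a logarithm.

Put $\gamma=\mu+\lambda$, and assume $\gamma>0$. In the smooth cases put $\kappa_\lambda=(L+\lambda)/\gamma$. The effective parameters are
$$\mu_\varepsilon=\begin{cases}\mu&\text{in Cases 1, 2,}\\ \varepsilon/R^2&\text{in Cases 3, 4,}\end{cases}\qquad L_\varepsilon=\begin{cases}L&\text{in Cases 1, 3,}\\ M^2/\varepsilon&\text{in Cases 2, 4.}\end{cases}$$

**Definition 2.1.** A *call* is a triple $(i,z,\rho)$ with $z\in\mathbb R^n$, $0\le\rho\le\lambda$ and $\mu+\rho>0$. Its answer is the point (1.2) and the value of $f_i$ there. An *algorithm* chooses each call, and finally its output $\hat x$, as a measurable function of a random seed and all earlier answers.

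Let $\mathcal T(\varepsilon)$ be the least $T$ such that, in every dimension, some algorithm with at most $T$ calls achieves $F(\hat x)-F^*\le\varepsilon$ with probability at least $2/3$ on every instance.

There is no span condition and no bound on the queries. All answers are shared at no cost, so a lower bound on $\mathcal T(\varepsilon)$ holds on every network.

In our normalization, the methods of [1] have $\gamma=\mu_\varepsilon$. They make $\tilde O(m\sqrt{\chi L_\varepsilon/\mu_\varepsilon})$ calls, where $\chi$ is the condition number of the graph Laplacian. The factor $\chi$ equals $1$ on the complete graph, and Chebyshev gossip removes it from the number of calls on any connected graph [1, 3].

## 3. Preliminaries

We will define hard instances through the conjugates $h_i=\phi_i^*$.

**Lemma 3.1.** *Let $\gamma'=\mu+\rho$ and*
$$y=\arg\min_{y'}\Big\{h_i(y')+\frac1{2\gamma'}\|y'-z\|^2\Big\}.\tag{3.1}$$
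*The answer to $(i,z,\rho)$ is given by $x=(z-y)/\gamma'$ and $\phi_i(x)=\langle x,y\rangle-h_i(y)$.*

*These formulas give the same answer if $h_i$ is replaced by a proper closed convex $h'\le h_i$ that agrees with $h_i$ at its own minimizer in (3.1).*

*Proof.* The optimality condition of (1.2) is $z-\gamma'x\in\partial\phi_i(x)$. It is equivalent to $x\in\partial h_i(z-\gamma'x)$, which is the optimality condition of (3.1). The value follows from the Fenchel–Young equality. Finally, a point that minimizes a lower bound of an objective, and at which the bound is exact, minimizes the objective. ∎

Let $U_1,\dots,U_m$ be mutually orthogonal subspaces of dimension $d>N$, with orthogonal projections $P_i$. Suppose that $h_i$ is determined by orthonormal vectors $e_{i1},\dots,e_{iN}\in U_i$ and a sign $\sigma_i\in\{-1,1\}$.

**Definition 3.2.** The function $h_i$ is an *$\eta$-chain* if, for each $1\le k\le N$, there is a proper closed convex function $h_i^k\le h_i$, determined by $e_{i1},\dots,e_{ik}$ alone, with the following property. Whenever $0<\gamma'\le\gamma$ and
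$$|\langle z,e_{ij}\rangle|\le\eta\|P_iz\|\qquad\text{for }k\le j\le N,\tag{3.2}$$
the functions $h_i^k$ and $h_i$ agree at the minimizer of (3.1) for $h_i^k$.

Draw the orthonormal systems and the signs uniformly and independently. In the *simulated run* of an algorithm, the $k$-th call to agent $i$ is answered from $h_i^k$ if $k\le N$, and we say that it *reveals* $e_{ik}$. Later calls to that agent are answered from $h_i$ and reveal $\sigma_i$.

**Lemma 3.3.** *Suppose that every $h_i$ is an $\eta$-chain and that the algorithm makes at most $T$ calls.*

*(a) Given the seed and the data revealed in the simulated run, the unrevealed signs are independent and uniform.*

*(b) With probability at least $1-\frac{(T+m)N}{\eta^2(d-N)}$, the true and simulated runs coincide, and $|\langle\hat x,e_{ij}\rangle|\le\eta\|P_i\hat x\|$ for every unrevealed $e_{ij}$.*

*Proof.* Fix the seed. In the simulated run, each call is a function of the data revealed earlier. By induction on the number of calls, the following holds conditionally on the revealed data. The unrevealed vectors of agent $i$ form a uniform orthonormal system in the orthogonal complement, within $U_i$, of its revealed vectors. The unrevealed signs are uniform, and all these systems and signs are independent. This proves (a).

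If $z$ is a function of the revealed data and $e_{ij}$ is unrevealed, the conditional mean of $\langle z,e_{ij}\rangle^2$ is at most $\|P_iz\|^2/(d-N)$. By Markov's inequality, $|\langle z,e_{ij}\rangle|>\eta\|P_iz\|$ has probability at most $1/(\eta^2(d-N))$.

Apply this to each query, just before it is answered, and to the output. There are at most $(T+m)N$ such events. If none occurs, the $k$-th query to each agent satisfies (3.2) for all $k\le N$. By Lemma 3.1, every simulated answer is then the true answer. ∎

## 4. Main results

### 4.1. The functions $f_i$ are smooth

The first theorem accounts for each agent separately. Calls to one agent do not reduce the part of the error that belongs to another.

**Theorem 4.1 (Cases 1 and 3).** *Assume $\hat\kappa:=(1-\frac1m)\kappa_\lambda>1$, and let $T\ge1$ and $0<\delta<1$. There are a dimension $n$ and a distribution on instances with the following properties.*

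*(a) Every instance has $\|x^*\|=R$ and $\|\nabla f_i(x^*)\|=\sqrt{m-1}\,LR$ for all $i$, and its average $F$ is $(1-\frac1m)L$-strongly convex.*

*(b) Let an algorithm make at most $T$ calls, and let $T_i$ be the random number of calls to agent $i$. With probability at least $1-\delta$,*
$$\|\hat x-x^*\|^2\ \ge\ (1-\delta)\frac{R^2}m\sum_{i=1}^m\big(1-\hat\kappa^{-1/2}\big)^{2T_i}\ \ge\ (1-\delta)R^2\big(1-\hat\kappa^{-1/2}\big)^{2T/m}.$$

*Consequently, for $\varepsilon\le LR^2/5$,*
$$\mathcal T(\varepsilon)\ge\frac m2\big(\sqrt{\hat\kappa}-1\big)\ln\frac{LR^2}{5\varepsilon}.\tag{4.1}$$

*Proof.* Replacing each $f_i$ by $\theta^2f_i(\cdot/\theta)$ preserves $\mu$, $L$ and $\lambda$, and only rescales queries and answers. So it suffices to treat one value of $R$. Set
$$\bar\mu=\frac{(m-1)L+\mu}m,\qquad a=\frac1{L-\mu},\qquad \alpha=a+\frac1{m\bar\mu},\qquad\beta=a+\frac1\gamma,\qquad s_0=\hat\kappa^{-1/2}.$$
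Then $\alpha=aL/\bar\mu$ and $\beta=a\kappa_\lambda$, so $\alpha/\beta\le s_0^2$. Choose $s\in(s_0,1)$ so close to $s_0$ that $q=1-s$ satisfies $q^T\ge(1-\delta/4)(1-s_0)^T$.

*The instance.* Let $N=T+1$ and $\mathbb R^n=U_1\oplus\dots\oplus U_m$. Define positive numbers $\xi_j$ by
$$\xi_j^2=(1-q^2)q^{2j-2}\quad(j<N),\qquad\xi_N^2=q^{2N-2}.$$
Then $\sum_{j>k}\xi_j^2=q^{2k}$ for $0\le k<N$. For one agent, with the index $i$ omitted, let
$$y^\circ=\sum_{j=1}^N\xi_je_j,\qquad w_k=\sum_{j<k}\xi_je_j+\frac{\xi_k}se_k\quad(1\le k<N),\qquad w_N=y^\circ.$$
Note that $\|y^\circ\|=1$ and $\|w_k\|\le1/s$. Define
$$\ell_0(y)=\frac{2\alpha}s\big(\|Py\|-1\big),\qquad\ell_k(y)=\alpha\langle w_k,y^\circ-y\rangle\quad(1\le k\le N),$$
$$h^k(y)=\frac a2\|y\|^2+\max_{0\le j\le k}\ell_j(y),\qquad h=h^N.$$
The number $\langle w_k,y^\circ\rangle$ does not depend on the vectors $e_j$, so $h^k$ is determined by $e_1,\dots,e_k$. Since $h$ is $a$-strongly convex, $\phi=h^*$ is convex and $(L-\mu)$-smooth, as required. The signs are not used.

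*The chain property.* Let $k<N$, let $z$ satisfy (3.2), and let $y$ minimize (3.1) for $h^k$. We must show that $h(y)=h^k(y)$. If $\|Py\|\ge3$, this holds because, for every $l\geq1$,
$$\ell_l(y)\le\frac\alpha s(1+\|Py\|)\le\ell_0(y).$$

Suppose that $0<\|Py\|<3$. Projecting the optimality condition onto $U$ gives weights $\pi_0,\dots,\pi_k\ge0$, with sum $1$, such that
$$\beta'Py=\frac{Pz}{\gamma'}+\alpha\sum_{j=1}^k\pi_jw_j,\qquad\beta'=a+\frac1{\gamma'}+\frac{2\alpha\pi_0}{s\|Py\|}\ge\beta.$$
Hence $\|Pz\|/(\beta'\gamma')\le3+s_0^2/s\le4$. Writing $y_j=\langle y,e_j\rangle$ and using (3.2), we obtain
$$y_k\le s_0^2\xi_k/s+4\eta,\qquad|y_j|\le4\eta\quad(j>k).\tag{4.2}$$
These inequalities also hold when $Py=0$.

For $l>k$,
$$\frac{\ell_k(y)-\ell_l(y)}\alpha=\frac qs\,\xi_k(\xi_k-y_k)-S_l+\sum_{j>k}\langle w_l,e_j\rangle y_j,\qquad S_l=\sum_{j>k}\langle w_l,e_j\rangle\xi_j.$$
Using $1-q^2=s(1+q)$, we find $S_l=q^{2k}+q^{2l-1}$ for $l<N$, and $S_N=q^{2k}$. In both cases $S_l\le(1+q)q^{2k}$. If (4.2) holds with $\eta=0$, the displayed difference is therefore at least
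$$(1+q)q^{2k-1}\Big(1-\frac{s_0^2}s\Big)-(1+q)q^{2k}=(1+q)q^{2k-1}\Big(s-\frac{s_0^2}s\Big)>0.$$
There are finitely many pairs $(k,l)$, and the coefficients do not depend on $d$. So for all sufficiently small $\eta$, independently of $d$, (4.2) implies $\ell_l(y)\le\ell_k(y)$ for all $l>k$. Thus $h$ is an $\eta$-chain.

*The minimizer.* Let
$$x^*=-\frac1{m\bar\mu}\sum_iy_i^\circ,\qquad g_i=y_i^\circ+(L-\mu)(I-P_i)x^*,\qquad R=\|x^*\|.$$
All pieces $\ell_k$ of agent $i$ vanish at $g_i$. The piece $\ell_N$ shows that $\partial h_i(g_i)$ contains $ag_i-\alpha y_i^\circ=x^*$. Thus $\nabla\phi_i(x^*)=g_i$, and
$$\nabla f_i(x^*)=g_i+\mu x^*=L(x^*-mP_ix^*).$$
These vectors sum to zero, so $x^*$ minimizes $F$. Since $\|P_ix^*\|^2=R^2/m$, each of them has norm $\sqrt{m-1}\,LR$.

The function $h_i$ is separable with respect to $U_i\oplus U_i^\perp$, which gives
$$\phi_i(x)=\phi_i(P_ix)+\frac{L-\mu}2\|(I-P_i)x\|^2.$$
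Averaging shows that $F$ is $\bar\mu$-strongly convex. This proves (a).

*The error.* Decrease $\eta$ so that $2\eta\sqrt N\le\delta q^T/4$. Take $d$ so large that the event of Lemma 3.3(b) has probability at least $1-\delta$. On this event, let $\Pi$ be the projection onto the span of the unrevealed vectors. Then
$$\|\Pi x^*\|^2=\frac{R^2}m\sum_iq^{2T_i}\ge R^2q^{2T},\qquad\|\Pi\hat x\|\le\eta\sqrt N\,\|\hat x\|.$$
If $\|\hat x\|>2R$, then $\|\hat x-x^*\|>R\ge\|\Pi x^*\|$. Otherwise,
$$\|\hat x-x^*\|\ge\|\Pi x^*\|-2\eta\sqrt N R\ge(1-\delta/4)\|\Pi x^*\|.$$
The first inequality of (b) follows from the choice of $s$ and from $(1-\delta/4)^4\ge1-\delta$. The second follows from Jensen's inequality and $\sum_iT_i\le T$.

Finally, take $\delta=1/5$. By (a), $F(\hat x)-F^*\ge\frac L4\|\hat x-x^*\|^2$. An algorithm that succeeds with probability $2/3$ must therefore have $\varepsilon\ge\frac15LR^2(1-s_0)^{2T/m}$. If it makes no calls, the first inequality of (b) gives the same conclusion with $T=0$. Since $-\ln(1-s_0)\le1/(\sqrt{\hat\kappa}-1)$, we get (4.1). ∎

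### 4.2. The functions $f_i$ are Lipschitz

The previous instance has local gradients that are $\sqrt m$ times larger than the scale $LR$ of its average. A Lipschitz bound would charge for this factor, so we need a different construction. Each agent will hide one sign of a near-optimal point behind its chain.

**Theorem 4.2 (Cases 2 and 4).** *If $m\le L_\varepsilon/(256\mu_\varepsilon)$ and $\gamma\le L_\varepsilon/2304$, then*
$$\mathcal T(\varepsilon)>\frac{mM}{96\sqrt{\gamma\varepsilon}}.$$

*Proof.* Set
$$N=\Big\lfloor\tfrac1{48}\sqrt{L_\varepsilon/\gamma}\Big\rfloor\ge1,\qquad c=\frac{96\varepsilon\sqrt N}M,\qquad r=\sqrt{\frac\varepsilon{m\mu_\varepsilon}}.$$
Then $c^2\gamma\le4\varepsilon/N$ and $8\varepsilon/r\le M/2$.

*The instance.* Let $\mathbb R^n=\mathbb R^m\oplus U$, with $U=U_1\oplus\dots\oplus U_m$. Write primal points as $(u,w)$ and dual points as $(t,v)$. Define
$$Y_i=\big\{(t,v):\ |t_i|\le M/2,\ \ t_j=0\text{ for }j\ne i,\ \ \|v\|\le M/2\big\},$$
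$$\ell_{ik}(v)=8\varepsilon\Big(1-\frac{k-1}N\Big)-c\langle e_{ik},v\rangle\qquad(1\le k\le N).$$
On $Y_i$, let
$$h_i^k(t,v)=r|t_i|+\max_{j\le k}\ell_{ij}(v),\qquad h_i(t,v)=\max\big\{h_i^N(t,v),\ \sigma_irt_i\big\}.$$
Outside $Y_i$, these functions equal $+\infty$. Since $Y_i$ lies in the ball of radius $M$, the function $\phi_i=h_i^*$ is $M$-Lipschitz.

*The chain property.* Let $z$ satisfy (3.2), and let $z_U$ be its component in $U$. Problem (3.1) for $h_i^k$ separates in $t$ and $v$. With a multiplier for the constraint $\|v\|\le M/2$, its solution satisfies
$$v=\theta z_U+\theta\gamma'c\sum_{j\le k}\pi_je_{ij}$$
for some $\theta\in(0,1]$ and convex weights $\pi_j$. Hence $\|\theta z_U\|\le C:=M/2+c\gamma$. Take $\eta=2\varepsilon/(NcC)$. For $l>k$, (3.2) gives
$$\ell_{ik}(v)\ge8\varepsilon\Big(1-\frac{k-1}N\Big)-c^2\gamma-cC\eta\ge8\varepsilon\Big(1-\frac kN\Big)+\frac{2\varepsilon}N\ge\ell_{il}(v).$$
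The first two inequalities also hold for $k=N$, and they show that $\ell_{ik}(v)>0$. Therefore $h_i^k(t,v)=h_i^N(t,v)\ge\sigma_irt_i$, and $h_i$ is an $\eta$-chain.

*The objective.* Let
$$v_i^\circ=\frac M{4\sqrt N}\sum_ke_{ik},\qquad v_i=v_i^\circ-\frac1{m-1}\sum_{j\ne i}v_j^\circ.$$
Then $\sum_iv_i=0$, $\|v_i\|\le M/2$ and $\max_k\ell_{ik}(v_i)=-16\varepsilon$. At $v=v_i$, the function $h_i$ equals $0$ for $t_i=0$, and it equals $-8\varepsilon$ for $t_i=-8\varepsilon\sigma_i/r$. Using these two points in the supremum that defines $\phi_i$, and averaging over $i$, we get
$$F(u,w)\ge\frac{8\varepsilon}m\sum_{i=1}^m\max\Big\{0,\ 1-\frac{\sigma_iu_i}r\Big\}.\tag{4.3}$$
On the other hand, $h_i\ge\sigma_irt_i$ implies $\phi_i(r\sigma,0)\le0$. Thus $F^*\le\mu mr^2/2\le\varepsilon/2$. In Case 4, (4.3) shows that $(r\sigma,0)$ is a minimizer, and its norm is $R$.

*The error.* Suppose that the algorithm makes at most $m(N+1)/2$ calls. In the simulated run, at least $m/2$ signs remain unrevealed. Let $(\hat u,\hat w)$ be the output of that run.

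By Lemma 3.3(a), flipping all unrevealed signs preserves their conditional distribution. Each of them satisfies $\sigma_i\hat u_i\le0$ either before or after the flip. So with probability at least $1/2$, at least $m/4$ indices have $\sigma_i\hat u_i\le0$. In that event (4.3) gives $F(\hat u,\hat w)-F^*\ge3\varepsilon/2$.

For large $d$, the true and simulated runs differ with probability at most $1/10$. The algorithm therefore fails with probability at least $2/5>1/3$ on some instance. Hence
$$\mathcal T(\varepsilon)>\frac{m(N+1)}2>\frac m{96}\sqrt{L_\varepsilon/\gamma}.\qquad∎$$

### 4.3. A summary

Table 2 specializes the two theorems to the oracle of [1].

| Case | Calls required by every randomized algorithm | Conditions |
|---|---|---|
| 1 | $\frac m2\Big(\sqrt{(1-\frac1m)\frac L\mu}-1\Big)\ln\frac{LR^2}{5\varepsilon}$ | $L>2\mu$, $\ \varepsilon\le LR^2/5$ |
| 2 | $\frac{mM}{96\sqrt{\mu\varepsilon}}$ | $\frac{M^2}{\mu\varepsilon}\ge\max\{256m,2304\}$ |
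| 3 | $\frac m2\Big(\sqrt{(1-\frac1m)\frac{LR^2}\varepsilon}-1\Big)\ln\frac{LR^2}{5\varepsilon}$ | $\varepsilon\le LR^2/5$ |
| 4 | $\frac{mMR}{96\varepsilon}$ | $\frac{M^2R^2}{\varepsilon^2}\ge\max\{256m,2304\}$ |

**Table 2. Lower bounds for $\gamma=\mu_\varepsilon$.**

The bound in Case 3 contains a logarithm that the centralized rate $\sqrt{LR^2/\varepsilon}$ does not have. So, with this oracle, the logarithmic factor in the corresponding estimate of [1] cannot be removed entirely.

## 5. The value of regularization

We now show that the dependence on $\lambda$ in Section 4 is attained.

### 5.1. The functions $f_i$ are smooth and strongly convex

Let $\kappa=L/\mu$, assume $\gamma\le2m\mu$, and set
$$b=\sqrt{\kappa_\lambda-\frac\kappa{4m}},\qquad\tau=\frac{2b-1}{\kappa_\lambda},\qquad\omega=L+(2b-1)\mu.$$
Since $2b-1\le b^2\le\kappa_\lambda$, we have $\tau\le1$. Since $\kappa\le\kappa_\lambda\gamma/\mu$, we also have
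$$\tau\sqrt{\kappa_\lambda}\ \ge\ 2\sqrt{1-\frac\gamma{4m\mu}}-\kappa_\lambda^{-1/2}\ \ge\ \sqrt2-1.\tag{5.1}$$

In Algorithm 1, $y_i$ is the last observed gradient of $\phi_i$, and $c_i$ estimates $\nabla f_i(x^*)$.

---

**Algorithm 1.** Randomized dual momentum

1. Set $x=0$. For every $i$, set $c_i=0$ and $y_i=-\gamma\,x_i(0,\lambda)$.
2. Repeat steps 3–6, $T$ times.
3. Draw $i$ uniformly. Set $v=c_i-\mu x$ and $\tilde y=(1-\tau)y_i+\tau v$.
4. Set $z=\gamma x+\dfrac{\kappa_\lambda\tilde y-v}{\kappa_\lambda-1}$, and call the oracle to get $u=x_i(z,\lambda)$.
5. Set $y_i\leftarrow z-\gamma u$, and then $\Delta=y_i-\tilde y$.
6. Set $x\leftarrow x-\dfrac\omega{2m\mu L}\Delta$, and $c_j\leftarrow c_j+b\big(\mathbf 1_{j=i}-\frac1m\big)\Delta$ for every $j$.
7. Return $x$.

---

**Theorem 5.1 (Case 1).** *If $\gamma\le2m\mu$, then Algorithm 1 makes $m+T$ calls, and its output satisfies*
$$\mathbb E\|x-x^*\|^2\le\Big(1-\frac\tau m\Big)^T\Big(\frac2{m\mu^2}\sum_i\|\nabla f_i(x^*)\|^2+\frac\gamma\mu\|x^*\|^2\Big).$$

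*Proof.* Let $a=1/(L-\mu)$, $g_i=\nabla\phi_i(x^*)$ and $c_i^*=\nabla f_i(x^*)=g_i+\mu x^*$. Throughout the run, $\sum_ic_i=\sum_ic_i^*=0$. Since $h_i=\phi_i^*$ is $a$-strongly convex, the function
$$K_i(y)=h_i(y)-h_i(g_i)-\langle x^*,y-g_i\rangle-\frac a2\|y-g_i\|^2$$
is convex and nonnegative, and $K_i(g_i)=0$. Moreover,
$$y=\nabla\phi_i(u)\quad\Longrightarrow\quad u-x^*-a(y-g_i)\in\partial K_i(y).\tag{5.2}$$
We use the potential
$$V=\sum_i\Big(\frac1aK_i(y_i)+\|c_i-c_i^*\|^2\Big)+m\mu L\|x-x^*\|^2.$$

Consider one iteration with index $i$. Mark new values by $+$, and put $r=x-x^*$ and $e=c_i-c_i^*$, so that $v-g_i=e-\mu r$. The optimality condition of (1.2) gives $y_i^+=\nabla\phi_i(u)$.

Because $\gamma(\kappa_\lambda-1)=1/a$, steps 4 and 5 give $u-x=a(y_i^+-v-\kappa_\lambda\Delta)$. Since $1+a\mu=aL$, the subgradient (5.2) at $y_i^+$ equals $a(Lr-e-\kappa_\lambda\Delta)$. Also,
$$y_i^+-(1-\tau)y_i-\tau g_i=\tau(e-\mu r)+\Delta.$$
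Convexity of $K_i$ and the identity $\tau\kappa_\lambda=2b-1$ now yield
$$\begin{aligned}\frac1a\big(K_i(y_i^+)-(1-\tau)K_i(y_i)\big)&\le\langle Lr-e-\kappa_\lambda\Delta,\ \tau(e-\mu r)+\Delta\rangle\\&=-\tau\|e\|^2-\tau\mu L\|r\|^2+\tau(L+\mu)\langle r,e\rangle\\&\quad-2b\langle e,\Delta\rangle+\omega\langle r,\Delta\rangle-\kappa_\lambda\|\Delta\|^2.\end{aligned}$$
Step 6 changes the other two parts of $V$ by
$$2b\langle e,\Delta\rangle+b^2\Big(1-\frac1m\Big)\|\Delta\|^2\qquad\text{and}\qquad-\omega\langle r,\Delta\rangle+\frac{\omega^2}{4m\mu L}\|\Delta\|^2.$$
When we add these expressions, the terms linear in $\Delta$ cancel. The coefficient of $\|\Delta\|^2$ is $\frac1m\big(\frac{\omega^2}{4\mu L}-b^2-\frac\kappa4\big)$. It is negative, because
$$\frac{\omega^2}{4\mu L}=\frac\kappa4+\Big(b-\frac12\Big)+\frac{(b-\frac12)^2}\kappa\le\frac\kappa4+b^2-\frac14.$$
Therefore
$$V^+-V\le-\tau\Big(\frac1aK_i(y_i)+\|e\|^2+\mu L\|r\|^2\Big)+\tau(L+\mu)\langle r,e\rangle.$$
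The mean of $e$ over the choice of $i$ is zero, so $\mathbb E\,V^+\le(1-\tau/m)V$.

It remains to bound the initial potential. With $u=x_i(0,\lambda)$ we have $y_i+\gamma u=0$, and (5.2) gives
$$K_i(y_i)\le\langle u-x^*,y_i-g_i\rangle\le\frac{\|\gamma(u-x^*)+y_i-g_i\|^2}{4\gamma}=\frac{\|c_i^*+\lambda x^*\|^2}{4\gamma}.$$
Put $S=\frac1m\sum_i\|c_i^*\|^2$. Initially,
$$\frac V{m\mu L}\le\frac{S+\lambda^2\|x^*\|^2}{4\gamma\mu}+\frac S{\mu L}+\|x^*\|^2\le\frac{2S}{\mu^2}+\frac\gamma\mu\|x^*\|^2.$$
The result follows from $V\ge m\mu L\|x-x^*\|^2$. ∎

**Corollary 5.2.** *In Case 1 with $\gamma\le2m\mu$, the lower and upper limits of $\mathcal T(\varepsilon)/\ln(1/\varepsilon)$ as $\varepsilon\to0$ are both*
$$\frac m2\sqrt{\frac{L+\lambda}{\mu+\lambda}}\ \Big(1+O\Big(\kappa_\lambda^{-1/2}+\frac{\mu+\lambda}{m\mu}\Big)\Big).$$

*Proof.* By Theorem 5.1, smoothness of $F$ and Markov's inequality, the upper limit is at most $m/\tau$, which we estimate by (5.1).

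By (4.1), the lower limit is at least $\frac m2\sqrt{\kappa_\lambda}\,(1-\frac1m-\kappa_\lambda^{-1/2})$. This bound is trivial when $\hat\kappa\le1$. Finally, $1/m\le\gamma/(m\mu)$. ∎

For $\lambda=0$ and $\chi=1$, the estimate in [1] contracts the dual gap by $1-\kappa^{-1/2}$ per iteration. This corresponds to about $m\sqrt\kappa\ln(1/\varepsilon)$ calls. For large $m$ and $\kappa$, Corollary 5.2 says that this count can be halved, and that no algorithm does asymptotically better. The halving itself can also be obtained by applying [14] to the dual problem.

### 5.2. The remaining cases

**Theorem 5.3 (Cases 1–4).** *If $\gamma\le\min\{m\mu_\varepsilon,L_\varepsilon\}$, then*
$$\mathcal T(\varepsilon)=O\Big(m\sqrt{\frac{L_\varepsilon}\gamma}\ \ln\frac{mL_\varepsilon Q}\gamma\Big),$$
*where $Q=1$ in Cases 2 and 4, and $Q=1+G^2/(L\varepsilon)$ in Cases 1 and 3.*

*Proof.* We regularize and smooth, as in [1]. Let $\mu'=\mu$ if $\mu>0$, and $\mu'=\min\{\gamma,\mu_\varepsilon/2\}$ otherwise. Then $\mu'\le\gamma\le2m\mu'$. Put
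$$\hat f_i=\phi_i+\frac{\mu'}2\|\cdot\|^2,\qquad\tilde L=8L_\varepsilon,\qquad\tilde\mu=\frac{\mu'}2,\qquad\tilde\lambda=\frac{\gamma-\mu'}2.$$
In the smooth cases, let $\tilde f_i=\hat f_i$. In the Lipschitz cases, let
$$\tilde f_i(x)=\min_u\Big\{\hat f_i(u)+\frac{\tilde L}2\|x-u\|^2\Big\}.$$
In all cases $\tilde f_i$ is $\tilde L$-smooth and $\tilde\mu$-strongly convex. Also $\tilde\mu+\tilde\lambda=\gamma/2\le2m\tilde\mu$. So Theorem 5.1 applies to the $\tilde f_i$, with $1/\tau=O(\sqrt{L_\varepsilon/\gamma})$.

Each call for $\tilde f_i$ costs one admissible call for $f_i$. Indeed, weight $\rho\le\tilde\lambda$ for $\hat f_i$ is weight $\rho+\mu'-\mu\le\lambda$ for $f_i$. In the Lipschitz cases, let $\theta=\tilde L/(\tilde L+\tilde\lambda)$, and let $u$ be the response of $\hat f_i$ to $(\theta z,\theta\tilde\lambda)$. Then the response of $\tilde f_i$ to $(z,\tilde\lambda)$ is $(\tilde Lu+z)/(\tilde L+\tilde\lambda)$.

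Let $\tilde x$ minimize $\tilde F=\frac1m\sum_i\tilde f_i$. In the smooth cases, $\|\tilde x\|\le R$ and $\|\nabla\tilde f_i(\tilde x)\|\le\|\nabla f_i(x^*)\|+3LR$.

In the Lipschitz cases there are points $u_i$ with
$$\nabla\tilde f_i(\tilde x)=\tilde L(\tilde x-u_i)\in\partial\phi_i(u_i)+\mu'u_i.$$
Averaging shows that the mean of the $u_i$ is $\tilde x$, and then that $\|\tilde x\|\le M/\mu'$. On the ball of radius $M/\mu'$, the subgradients of $\hat f_i$ have norm at most $2M$. On this ball, therefore, $\|\nabla\tilde f_i\|\le2M$ and $\hat f_i\le\tilde f_i+2M^2/\tilde L=\tilde f_i+\varepsilon/4$. We project the output onto the ball, which does not increase its distance to $\tilde x$.

In all cases $\tilde F(\tilde x)\le\tilde F(x^*)\le F^*+\varepsilon/4$, so the output $x$ satisfies
$$F(x)-F^*\le\frac{\tilde L}2\|x-\tilde x\|^2+\frac\varepsilon2.$$
By Markov's inequality, it suffices to reach $\mathbb E\|x-\tilde x\|^2\le\varepsilon/(3\tilde L)$. By the bounds above, the ratio of the initial constant in Theorem 5.1 to this target is $O\big(mQ(L_\varepsilon/\mu')^2\big)$. Since $\mu'\ge\gamma/(2m)$, the claim follows. ∎

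## 6. Discussion and Conclusions

**Conditioning of the average:** The instance of Theorem 4.1 has an average with condition number at most $m/(m-1)$. Gradient descent on it divides the distance to the solution by at least $m$ in every pass over the agents. Dual calls gain nothing from this. Thus a method that exploits the conditioning of the average, in the spirit of Section 8 of [1], needs more than the dual oracle. The example also shows that Theorem 4.1 fails if gradients at chosen points are allowed.

**Large weights:** Suppose that $m\mu_\varepsilon\le L_\varepsilon$. At $\gamma=m\mu_\varepsilon$, Theorem 5.3 reaches the rate $\tilde O(\sqrt{mL_\varepsilon/\mu_\varepsilon})$ of [8]. Under the hypotheses of Section 4, a weight of this order is necessary for that rate, up to logarithms. For comparison, Point-SAGA uses a weight of about $\sqrt{mL\mu}$ when $\kappa\gg m$. The lower bounds of [8] rule out further gains from larger weights in their model, which has a constraint set. We have not transferred them to the unconstrained oracle (1.2).

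**Communication:** Algorithm 1 can be run by a coordinator that stores $x$ and the common shift of the $c_j$, and exchanges a constant number of vectors with one agent per step. On a general graph these vectors must be routed. We do not know whether its number of calls can be combined with the optimal number of communication rounds.

**Few agents and small dimension:** For fixed $m$, the constants in Theorems 4.1 and 5.1 differ, and the exact rate remains open. Our lower bounds need a dimension that grows with the other parameters, and we have not tried to minimize it.

Within the stated ranges, the total work of a dual method is $m\sqrt{L_\varepsilon/(\mu+\lambda)}$, up to logarithms. With the oracle of [1], randomization and adaptive scheduling cannot reduce its linear dependence on the number of agents. A saving requires a more strongly regularized local subproblem, and it grows as the square root of $\mu+\lambda$.

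## References

[1] C. A. Uribe, S. Lee, A. Gasnikov and A. Nedić. Optimal algorithms for distributed optimization. arXiv:1712.00232, 2017.

[2] C. A. Uribe, S. Lee, A. Gasnikov and A. Nedić. A dual approach for optimal algorithms in distributed optimization over networks. arXiv:1809.00710, 2018.

[3] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017. arXiv:1702.08704.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. NeurIPS, 2018. arXiv:1806.00291.

[5] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NIPS, 2015. arXiv:1506.01900.

[6] S. Shalev-Shwartz and T. Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *Mathematical Programming* 155, 2016.

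[7] A. Defazio. A simple practical accelerated method for finite sums. NIPS, 2016.

[8] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016. arXiv:1605.08003.

[9] G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Mathematical Programming* 171, 2018.

[10] Y. Han, G. Xie and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: the results and construction. arXiv:2103.08280, 2021.

[11] R. Hannah, F. Feng and W. Yin. A2BCD: asynchronous acceleration with optimal complexity. ICLR, 2019.

[12] Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity* 68, 2022.

[13] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10, 1994.

[14] B. Van Scoy, R. A. Freeman and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Systems Letters* 2, 2018.

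[15] A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Mathematical Programming* 199, 2023.
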